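# Following the leader is exactly optimal for oddball search with large displays, small errors and likelihood ratios bounded below

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $W$ locations holds an oddball image and the others hold a distractor. An observer who knows both images inspects one location per time slot, switches at no cost, and must name the oddball's location. Policies that are optimal to first order are well known, but exact solutions have needed Brownian observations or other special structure. We find the exactly optimal sampling rule for a general class of observation laws. Suppose the log-likelihood ratio of one observation is bounded below and has finite second moments. Then, for every $W$ above an explicit threshold and every sufficiently large penalty for error, each Bayes optimal policy always looks at a location that is currently the most likely. This sampling rule also gives the least expected delay at every sufficiently small error tolerance. Neither the condition on $W$ nor the lower bound on the likelihood ratio can be removed in general. For Poisson spike counts, the theorem applies when the oddball raises firing rates. When the oddball lowers them, the rule is strictly suboptimal at large penalties for every $W$.

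## I. Introduction

Suppose that all images in a display but one are the same, and that you can examine only one location at a time. Each glance gives noisy evidence. Where should you look next? The obvious answer is to *follow the leader*:

> $(F)$ Look at a location that is currently the most likely to hold the oddball.

Vaidhiyan, Arun and Sundaresan [1] cast this task as active sequential hypothesis testing (ASHT), in order to predict search times from neuronal firing rates. Let $f_k$ and $f_l$ be the densities of the responses to the oddball and the distractor. Put $D=D(f_k\|f_l)$ and $D'=D(f_l\|f_k)$. When both images are known (Case 1 of [1]), they showed that the least expected delay at error tolerance $\alpha$ grows as
$$\frac{\log(1/\alpha)}{\max\{D,\;D'/(W-1)\}}.$$
In a large display, therefore, almost all the time should go to confirming the suspected oddball. This leaves open how the suspect should be found, because many scanning patterns have the same growth rate. We ask which pattern an ideal observer uses, and in particular whether $(F)$ is *exactly* optimal.

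*Prior work on optimal search:* First-order optimality goes back to Chernoff [2]. Cohen and Zhao [3] obtained it for anomaly search with a deterministic rule. Keener [4] and Lalley and Lorden [5] studied second-order efficiency in sequential design.

The exact problem was posed for Brownian observations by Posner and Rumsey [6] and Zigangirov [7]. Ernst, Rogers and Zhou [8] showed that $(F)$ can fail for nonuniform priors. Its optimality for Gaussian scanning from the uniform prior was recently established in [9], which is the closest result to ours. Exact results are also known at a fixed horizon, for symmetric laws [10] and Brownian motion [11], and for finding one good stream among independently good or bad streams [12], [13]. Lambez and Cohen [14] record the sequential problem with general observation laws as open.

*Our contribution:*

- We prove that every Bayes optimal policy obeys $(F)$ when the log-likelihood ratio is bounded below with finite second moments, $W$ is large, and the error penalty is large. No symmetry is needed. Every pair of distinct laws with the same finite support is covered.
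- Under the same conditions we obtain exact optimality at small error tolerances. For non-arithmetic laws we also give the optimal risk up to a vanishing term.
- We show that $(F)$ can fail if $W$ is small or if the likelihood ratio is not bounded below. For Poisson counts, this produces an asymmetry between oddballs that raise firing rates and oddballs that lower them.

The proof borrows Lorden's use of one-sided tests to split a Bayes risk [15] and the interchange argument of Gittins and Jones [16]. Two further difficulties must be overcome. Stopping couples the locations, so the index theorem does not apply. Also, two locations can be arbitrarily close to a tie, so an additive approximation of the risk cannot decide between them.

*Organisation:* Section II gives the model and results. Section III applies them to spike trains, and Section IV discusses their limits. The proofs are in Appendices A to D.

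## II. The Search Problem as an ASHT Problem

### A. The model

*1) Description:* Under hypothesis $H_j$, $1\le j\le W$, the oddball is at location $j$. In each slot the observer looks at one location. Given this choice, the observation is independent of the past. It has density $f_k$ at the oddball and $f_l$ elsewhere. The two laws are distinct and mutually absolutely continuous.

A policy, possibly randomised, chooses the locations, the total number $\tau$ of looks, and a decision $\delta$. Write $P_j$ and $E_j$ for probability and expectation under $H_j$. The Bayes risk with error penalty $c$ is
$$J_c=\frac1W\sum_{j=1}^W\big(E_j\tau+c\,P_j(\delta\ne j)\big).\tag{1}$$

Let $Z=f_k(X)/f_l(X)$ be the likelihood ratio of one observation. The symbols $P$ and $E$ without subscripts refer to the law under which every location holds a distractor. Thus $EZ=1$, $D=E[Z\log Z]$ and $D'=-E\log Z$.

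Let $L_i(t)$ be the product of the likelihood ratios seen at location $i$ in the first $t$ slots. A *leader* is a location that maximises $L_i(t)$. A policy *follows the leader* if, almost surely, it looks only at leaders. Its stopping rule is unrestricted.

*2) Assumptions:*

- (I) $E[(1+Z)\log^2Z]<\infty$.
- (II) $Z\ge e^{-\Delta}$ almost surely, for some $\Delta<\infty$.

Assumption (I) is the moment condition of [1]. We call the model *arithmetic with span $h$* if $h>0$ is the largest number with $\log Z\in h\mathbb Z$ almost surely. If there is no such number, it is *non-arithmetic*.

*3) The threshold on display size:* Let $Y_t$ be a product of $t$ independent copies of $Z$. Put
$$\nu=\inf\{t\ge1:Y_t\le1\},\qquad p=1-EY_\nu .$$
Then $E\nu<\infty$ and $p>0$. The optimal risk of a one-sided test is
$$\vartheta(A)=\inf_\sigma E\Big[\sum_{t<\sigma}Y_t+A\,1\{\sigma<\infty\}\Big],\tag{2}$$
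where $\sigma\ge0$ ranges over stopping times. As a function of $\log A$, it has a finite Lipschitz constant $K$ (Lemma 7). Set
$$\zeta=\frac{K e^{\Delta+3}\max\{1,E|\log Z|\}}{W-1}.$$
Let $W_0$ be the least $W\ge2$ such that
$$\zeta\le \frac p9\ \ \text{(non-arithmetic case)},\qquad \zeta\le\frac{p(1-e^{-h})}{48\,E\nu}\ \ \text{(arithmetic case)}.\tag{3}$$

### B. Results

**Theorem 1.** *Assume (I) and (II), and let $W\ge W_0$. There is $c_0=c_0(f_k,f_l,W)$ such that, for every $c\ge c_0$, the risk $J_c$ has a minimiser and every minimiser follows the leader.*

The proof occupies Appendices A to C. We next pass to the error constraints used in [1].

**Corollary 2.** *Assume (I) and (II), and let $W\ge W_0$. For all sufficiently small $\alpha>0$, the infimum of $\max_jE_j\tau$ subject to $\max_jP_j(\delta\ne j)\le\alpha$ is unchanged if only policies that follow the leader are allowed.*

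*Proof:* A random relabelling of the locations lets us replace both maxima by averages. Let $T(\alpha)$ and $T_F(\alpha)$ be the unrestricted and restricted infima. The function $T_F$ is convex by randomisation and finite by Lemma 6(b). It is nonincreasing, and it tends to infinity as $\alpha\downarrow0$ by the converse in [1]. For small $\alpha$ it therefore has a subgradient $-c$ with $c\ge c_0$. Theorem 1 gives
$$T_F(\alpha)+c\alpha=\inf_{\alpha'>0}\{T_F(\alpha')+c\alpha'\}=\min J_c\le T(\alpha)+c\alpha.\qquad\blacksquare$$

Now follow the leader forever, breaking ties by smallest index. Let $N$ be the total number of looks at distractors, and let $\Sigma$ be the sum of their final likelihood ratios. Write $E_u=W^{-1}\sum_jE_j$. Let $t_0$ be the value of $E_uN$ for two locations. It is finite by Lemma 6(a).

**Corollary 3.** *Assume (I) and (II), let $W\ge W_0$, and let the model be non-arithmetic. With $\vartheta_0=\lim_{A\to\infty}(\vartheta(A)-D^{-1}\log A)$,*
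$$\min J_c=\frac{\log c+E_u\log\Sigma}{D}+(W-1)t_0+\vartheta_0+o(1)\qquad(c\to\infty).$$

### C. Discussion of the assumptions

The next result shows that $W_0$ must depend on the laws and that (II) cannot simply be dropped.

**Proposition 4.** *Assume (I), let $W\ge2$, and suppose that either*

*(a) $D'>(W-1)D$, or*

*(b) $D'>D$ and $P(Z<\epsilon)>0$ for every $\epsilon>0$.*

*Then, for all sufficiently large $c$, no policy that follows the leader minimises $J_c$.*

Part (a) reflects the first-order theory of [1]. In part (b), a few extreme observations can reduce a large display to one with only two plausible locations. Corollary 3 and Proposition 4 are proved in Appendix D.

## III. Back to Spike Trains

In [1], an image makes $d$ neurons fire as independent Poisson processes during a slot of length $T$. Let the rate vectors $\mathbf R_k\ne\mathbf R_l$ have positive entries. If $N_m$ is the spike count of neuron $m$, then
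$$Z=\prod_{m=1}^d e^{-T(R_k(m)-R_l(m))}\Big(\frac{R_k(m)}{R_l(m)}\Big)^{N_m},$$
and (I) holds.

**Corollary 5.**

*(a) If $R_k(m)\ge R_l(m)$ for all $m$, Theorem 1 applies with $\Delta=T\sum_m|R_k(m)-R_l(m)|$.*

*(b) If $R_k(m)\le R_l(m)$ for all $m$, or more generally if $D'>D$, then for every $W\ge2$ following the leader is strictly suboptimal for all large $c$.*

*(c) If the observer receives only the counts clipped at a fixed positive integer, Theorem 1 applies to every such pair of rate vectors.*

*Proof:* In (a), $Z$ is smallest when no neuron fires. For (b), a neuron with $R_k(m)=a$ and $R_l(m)=b$ contributes
$$T\big[(a+b)\log(b/a)-2(b-a)\big]$$
to $D'-D$. This has the sign of $b-a$. Hence lowering rates gives $D'>D$, and $D'>D$ implies that some rate is lowered. Many spikes from that neuron make $Z$ arbitrarily small, so Proposition 4(b) applies. In (c), the two laws have the same finite support. $\blacksquare$

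## IV. Discussion

Under (I) and (II), for large displays and small errors, the ideal observer's gaze is determined up to ties. The rule involves neither $c$ nor $W$. By Corollary 3, confirmation proceeds at rate $D$, while each distractor receives $t_0$ looks on average. The rule makes at most $2N$ switches, so its expected number of saccades stays bounded as the error vanishes.

The threshold (3) is conservative, and we make no claim that it covers the six-item displays of [1]. The constant $c_0$ is not explicit. We have not found exact optima with switching costs or with unknown oddball identity (Case 2 of [1]). Unclipped populations with rate changes of both signs and $D\ge D'$ also remain open.

## Appendix A: Properties of the likelihood process

From here on, $C$ denotes a constant that depends only on the laws and $W$, and may change between occurrences. Each $o(\cdot)$ is as $c\to\infty$, uniformly over the states indicated. We take $c\ge2$.

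A state is a vector $L\in(0,\infty)^W$, with ordered entries $L_{(1)}\ge\dots\ge L_{(W)}$. Put
$$x=L_{(1)},\qquad S=\sum_jL_j,\qquad s=S-x.$$
A subscript $t$ on these quantities refers to $L(t)$. Let $\mathsf P_iF(L)$ be the expectation of $F$ after $L_i$ is multiplied by $Z$. The index $*$ denotes a leader, and $a_t$ is the location chosen at $L(t)$.

Under $P$, the process $S_t$ is a martingale. By a change of measure, the least risk with prior weights $L$ is
$$V(L)=\inf E\Big[\sum_{t<\tau}S_t+c\,s_\tau1\{\tau<\infty\}\Big],\qquad L(0)=L.$$
Thus $\min J_c=V(\mathbf 1)/W$. Let $V_F$ be the same infimum over policies that follow the leader. Under such policies the ordered state is a Markov chain whose law does not depend on how ties are broken.

Costs are nonnegative and there are finitely many actions. Standard dynamic programming [17] gives
$$V=\min\{cs,\ S+\min_i\mathsf P_iV\},\qquad V_F=\min\{cs,\ S+\mathsf P_*V_F\}.$$
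Choosing minimising actions is optimal, and an optimal policy almost surely chooses only such actions.

We will often telescope. Suppose $F/S$ is bounded and $\sigma$ is a stopping time with $E\sum_{t<\sigma}S_t<\infty$. Then $E[S_m;\sigma>m]\to0$, and hence
$$E[F(L(\sigma));\sigma<\infty]-F(L)=E\sum_{t<\sigma}(\mathsf P_{a_t}F-F)(L(t)).\tag{4}$$

Define the *width* $w(L)=\log(L_{(2)}/L_{(W)})$, the *band* $\mathcal B(b)=\{w\le b\}$, and the *gap* $\log(x/L_i)$ of location $i$. We compare states by
$$\rho(L,L')=\max_i|\log(L_{(i)}/L'_{(i)})|.$$

**Lemma 6.**

*(a) If the leader is followed forever, then $Es_t\le C\beta^t\sqrt{sS}$ for some $\beta<1$.*

*(b) $V\le V_F\le CS\log c$. Consequently, stopping is optimal for $V$ or $V_F$ only where*
$$s\le CS(\log c)/c.\tag{5}$$

*(c) Follow the leader from $L$ and from $L'$, using the same $Z$ in each slot. If $L'_{(i)}\le\lambda L_{(i)}$ for all $i$, this remains true at all times, and $V_F(L')\le\lambda V_F(L)$. In particular, $\rho$ does not increase under this coupling.*

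*(d) Under (II), a look at a location with gap $g$ leads to a width of at most $\max\{w,\Delta\}+g$. Thus following the leader preserves $\mathcal B(b)$ for $b\ge\Delta$.*

*Proof:* (a) Let $Q=\sum_{i<j}\sqrt{L_iL_j}$, so that $s\le Q\le C\sqrt{sS}$. The terms involving a given leader sum to at least $Q/W$. Looking at that leader multiplies their expectation by $E\sqrt Z<1$. Take $\beta=1-(1-E\sqrt Z)/W$.

(b) Stop after $\lceil\log c/\log(1/\beta)\rceil$ looks and use (a).

(c) Multiplying both top entries by $Z$ preserves the inequalities, and so does sorting. Use the same stopping time for both processes.

(d) After a look at a leader, the second largest entry is at most $L_{(2)}$, and the smallest is at least $\min\{L_{(W)},e^{-\Delta}L_{(2)}\}$. For any other location $i$ we have $L_i\le L_{(2)}$. After a look at $i$, the second largest entry is at most $x=e^gL_i$, and the smallest is at least $\min\{L_{(W)},e^{-\Delta}L_i\}$. $\blacksquare$

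The following facts about (2) are classical; compare [15].

**Lemma 7.** *Assume (I). The function $\vartheta$ is concave and nondecreasing, and*
$$\vartheta(A)=\min\{A,\ 1+E[Z\vartheta(A/Z)]\}.\tag{6}$$
*For $A\ge1$, $\vartheta(A)=D^{-1}\log A+O(1)$. Also $1/D\le K<\infty$. In the non-arithmetic case there is a constant $\vartheta_0$ such that $\vartheta(A)-\bar\vartheta(A)\to0$ as $A\to\infty$, where*
$$\bar\vartheta(A)=\vartheta_0+D^{-1}\log A.$$

*Proof:* The function is an infimum of nondecreasing affine functions, and (6) is its Bellman equation. The first term in (2) is the mean of $\sigma$ under $f_k$. Stopping when $Y_t$ first reaches $2$ shows that $\vartheta(A)<A$ for large $A$. By concavity and (6), the set $\{\vartheta(A)=A\}$ is therefore $[0,A_*]$ with $1\le A_*<\infty$.

For $A>A_*$ it is optimal to stop when $\log Y_t$ first reaches $\log(A/A_*)$. Let $\chi$ be the overshoot, and let $E^+$ denote expectation under $f_k$. Wald's identities give
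$$\vartheta(A)=\frac{\log(A/A_*)+E^+\chi}{D}+A_*E^+e^{-\chi}.$$
For a random walk with positive mean and finite variance, the mean overshoot is bounded. If the walk is non-arithmetic, the overshoot converges in law and its mean converges [18, Ch. VIII]. This proves both expansions.

Finally, concavity bounds either one-sided value of $A\vartheta'(A)$ by $2(\vartheta(A)-\vartheta(A/2))$, which is bounded. The growth of $\vartheta$ forces $K\ge1/D$. $\blacksquare$

## Appendix B: An auxiliary problem without stopping

In Appendices B and C, assume (I), (II) and (3). Put $n=W-1$ and $B=\Delta+3$.

We first replace the sum of $n$ likelihoods by a quantity on which no single location has much influence. For $y\in(0,\infty)^n$, let
$$G(y)=\max\Big\{\sum_i\omega_i\log\frac{y_i}{\omega_i}\ :\ \sum_i\omega_i=1,\ \ 0\le\omega_i\le \frac{e^B}{n}\Big\}.$$
Without the cap on $\omega_i$, the maximiser would be proportional to $y$. The uniform vector is always feasible. Hence
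$$n\min_iy_i\le e^{G(y)}\le\sum_iy_i,$$
with equality on the right if $\max_i y_i\le e^B\min_i y_i$. In each variable $\log y_i$, the slopes of $G$ lie in $[0,e^B/n]$. Jointly, $G$ is $1$-Lipschitz in $\log y$ for the maximum norm.

Let $L_{-j}$ be $L$ with entry $j$ removed, and put $A_j=c\,e^{G(L_{-j})}/L_j$. On $\mathcal B(B)$, the top-ranked location has $A_*=cs/x$, and every other location has $A_j\ge ce^{-B}$. Define
$$\Theta=\sum_jL_j\vartheta(A_j),\qquad r_i=\sum_{j\ne i}L_j\big(1+\mathsf P_i[\vartheta(A_j)]-\vartheta(A_j)\big).$$
Each factor in parentheses lies in $[1-\zeta,1+\zeta]$. Direct calculation gives
$$S+\mathsf P_i\Theta-\Theta=r_i+L_i\big(1+E[Z\vartheta(A_i/Z)]-\vartheta(A_i)\big).\tag{7}$$
By (6), the last term is nonnegative, and it vanishes when $\vartheta(A_i)<A_i$.

The auxiliary problem charges $r_i$ for a look at $i$ and never stops. Let
$$\Psi(L)=E\sum_{t\ge0}r_*(L(t))$$
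be the charge for following the leader. The extra charge for first looking once at $i$ is
$$\Gamma_i=r_i+\mathsf P_i\Psi-\Psi.$$
It is zero if $i$ is a leader. By Lemma 6(a),
$$0\le\Psi\le C\sqrt{sS},\qquad |\Gamma_i|\le CS.\tag{8}$$

In the non-arithmetic case, define $\bar\Theta,\bar r_i,\bar\Psi,\bar\Gamma_i$ in the same way from $\bar\vartheta$. The bounds on $r_i$, the identity (7) and the bounds (8) hold for them too. The last term of (7) is then identically zero.

**Lemma 8.** *In the non-arithmetic case, $\bar\Gamma_i\ge\frac p4(x-L_i)$ at every state. In the arithmetic case, $\Gamma_i\ge\frac p4(x-L_i)$ at every lattice state, meaning a state with all entries in $e^{h\mathbb Z}$.*

*Proof:* We omit the bars where the argument applies to both cases. Let location 1 be a leader, let $i=2$, and put $u=L_1>v=L_2$. Consider two blocks of looks.

- Block $\mathsf a$: look at 1 once, and continue until $L_1\le u$. Call its final value $u'$.
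- Block $\mathsf b$: look at 2 once, and continue until $L_2\le u$. Call its final value $v'$.

Each block has mean length at most $E\nu$. Also $Eu'=(1-p)u$ and $Ev'\le v$.

*Step 1: Interchanging the blocks.* Perform both blocks and then follow the leader. In either order, only the first look of $\mathsf b$ can be at a non-leader. The order $\mathsf{ba}$ therefore costs $\Psi(L)+\Gamma_2(L)$. The order $\mathsf{ab}$ costs $\Psi(L)+E\Gamma_2(L')$, where $L'$ is the state after $\mathsf a$.

Give each location its own fixed sequence of observations. Both orders then end in the same state. For $j\ge3$, the expected charges carrying the factor $L_j$ telescope to the same amount in both orders. Optional stopping is valid here because the blocks have finite mean length and the increments have bounded conditional absolute mean.

Let $M_{\mathsf b}(z)$ be the expected sum, over block $\mathsf b$, of the factor multiplying $L_1$ in $r_2$ when $L_1=z$. Define $M_{\mathsf a}(z)$ likewise, with the locations exchanged. Then
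$$\begin{aligned}\mathcal D&:=\Gamma_2(L)-E\Gamma_2(L')\\&=uM_{\mathsf b}(u)-E[u'M_{\mathsf b}(u')]-vM_{\mathsf a}(v)+E[v'M_{\mathsf a}(v')].\end{aligned}\tag{9}$$

*Step 2: The non-arithmetic case.* If the location being inspected has value $y$, the factor summed in either block is
$$q(y)=1+\frac{E\,G(yZ,L_3,\dots,L_W)-G(y,L_3,\dots,L_W)}{D}.$$
So $M_{\mathsf a}$ and $M_{\mathsf b}$ do not depend on $z$. We have $q\ge1-\zeta\ge2/3$, and $q$ is $\zeta$-Lipschitz in $\log y$. Hence $\log q$ is $\frac12$-Lipschitz in $\log y$.

An *excursion* from $y$ consists of looking until the value is again at most $y$. Its expected drop in value is $py$. Its charge per unit of expected drop is
$$\lambda(y)=\frac1{py}E\sum_{t<\nu}q(yY_t).$$
The Lipschitz bound gives $\lambda(y')\le(y/y')^{1/2}\lambda(y)$ for $y'\ge y$. Also $M_{\mathsf a}=pu\lambda(u)$.

Extend block $\mathsf b$ until $L_2\le v$. The result is one excursion from $v$, with charge $pv\lambda(v)$. The extension itself consists of excursions from levels above $v$, each charged at most $\lambda(v)$ per unit of expected drop. Their total expected drop is $pv-(v-Ev')$. Subtracting gives
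$$M_{\mathsf b}\ge\lambda(v)(v-Ev').$$
Since $M_{\mathsf b}\ge2/3$ as well,
$$\mathcal D=pu\big(M_{\mathsf b}-\lambda(u)(v-Ev')\big)\ge puM_{\mathsf b}\big(1-\sqrt{v/u}\big)\ge\tfrac p3(u-v).$$

*Step 3: The arithmetic case.* Replacing every summed factor by $1$ changes (9) by at most $4\zeta uE\nu$. Since $u-v\ge(1-e^{-h})u$, condition (3) bounds this change by $p(u-v)/12$. Step 2 with $q\equiv1$ now gives $\mathcal D\ge p(u-v)/4$.

*Step 4: Iteration.* In both cases, $\Gamma_2(L)\ge\frac p4(u-v)+E\Gamma_2(L')$. Repeat the argument from $L'$ until location 2 is a leader, at which point $\Gamma_2=0$. This takes finitely many blocks almost surely, since every log-likelihood walk has negative drift under $P$. Between blocks all entries are at most $u$, so $\Gamma_2$ is bounded by (8). Bounded convergence gives $E\Gamma_2(L')\ge0$. $\blacksquare$

## Appendix C: Proof of Theorem 1

### A. Approximating the risk

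In the non-arithmetic case we will use the following comparison.

$(\dagger)$ The $j$th summand of $r_i-\bar r_i$ is at most $2\zeta L_j$ in absolute value. It is $o(L_j)$ if $A_j\ge\sqrt c$.

The second claim follows from Lemma 7, because a look at $i\ne j$ multiplies $A_j$ by at least $e^{-\Delta}$.

**Lemma 9.**

*(a) $V_F\le\Theta+\Psi$ on $\mathcal B(B)$.*

*(b) In the arithmetic case, $V\ge\Theta+\Psi-o(S)$ at lattice states.*

*(c) In the non-arithmetic case, put $\Phi=\Theta+\bar\Psi$. Then $V\ge\Phi-CS$ everywhere, and $V\ge\Phi-o(S)$ on each fixed band. On $\mathcal B(B)$, both $V$ and $V_F$ equal $\Phi+o(S)$.*

*Proof:* (a) Follow the leader, and stop when $\vartheta(A_*)=A_*$. The state stays in $\mathcal B(B)$. Before stopping, (7) gives $\Theta+\Psi=S+\mathsf P_*(\Theta+\Psi)$. On stopping, $cs=x\vartheta(A_*)\le\Theta+\Psi$. Telescope up to a finite horizon, use $\Theta+\Psi\ge0$, and let the horizon grow.

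(b) By (2), $y\vartheta(a/y)$ is nondecreasing in $y$. Hence $\Theta\le WS\vartheta(c)$ and
$$\Theta\le cs+ns\,\vartheta(cS/s).$$
Where (5) holds, it follows from this and (8) that $\Theta+\Psi\le cs+o(S)$. Apply (4) to $\Theta+\Psi$ along an optimal policy. By (7) and Lemma 8, $S+\mathsf P_i(\Theta+\Psi)\ge\Theta+\Psi$ for every $i$. This proves (b).

(c) Applying (4) to $\Theta$ alone gives, along an optimal policy,
$$V\ge\Theta+E\sum_{t<\tau}r_{a_t}(L(t))-o(S).\tag{10}$$
With (8), this yields $V\ge\Phi-C\sqrt{sS}-o(S)$, and hence the first claim.

Fix a band, a number $\epsilon>0$ and an integer $m$. If $s<\epsilon S$, the error just obtained is at most $C\sqrt\epsilon\,S+o(S)$.

Suppose instead that $s\ge\epsilon S$. The ratios of the entries of $L$ are then bounded. Continue sampling arbitrarily after $\tau$. For $t<m$, consider the event that the first $t$ likelihood ratios are all at most $c^{1/(4m)}$. On this event, ratios of entries are $O(c^{1/4})$ up to time $t$. For large $c$, therefore, $\tau>t$ by (5), and every $A_j\ge\sqrt c$. The expectation of $S_t$ on the complementary event is $o(S)$. By $(\dagger)$,
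$$E\sum_{t<\tau}r_{a_t}\ge E\sum_{t<m}\bar r_{a_t}-o(S).$$

We claim that the expected sum on the right is at least $\bar\Psi(L)-CS/\sqrt m$. We may assume it is at most $\bar\Psi(L)\le CS$. Since $\bar r_i\ge2s/3$, some $t<m$ then has $Es_t\le CS/m$. By (8) and Cauchy–Schwarz, $E\bar\Psi(L(t))\le CS/\sqrt m$. Lemma 8 gives
$$\bar\Psi(L)\le E\sum_{t'<t}\bar r_{a_{t'}}+E\bar\Psi(L(t)),$$
which proves the claim. Letting $c\to\infty$, then $m\to\infty$ and $\epsilon\to0$, gives $V\ge\Phi-o(S)$ on the band.

Finally, $(\dagger)$ gives $r_*-\bar r_*=o(s)$ on $\mathcal B(B)$. By Lemma 6, $\Psi=\bar\Psi+o(S)$ there. Combine this with (a). $\blacksquare$

*Proof of Theorem 1 in the arithmetic case:* At a lattice state in $\mathcal B(B)$, a non-leader $i$ has $x-L_i\ge(1-e^{-h})S/W$. By (7) and Lemmas 8 and 9,
$$S+\mathsf P_iV-V\ge\tfrac p4(x-L_i)-o(S)>0$$
for large $c$. An optimal policy started at $\mathbf 1$ therefore looks only at leaders, and by Lemma 6(d) it never leaves the band. $\blacksquare$

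For the rest of this appendix the model is non-arithmetic.

### B. Large gaps

**Lemma 10.** *Fix $\gamma>0$. For large $c$, at every state in $\mathcal B(B)$, a look with gap at least $\gamma$ is strictly suboptimal.*

*Proof:* Let $i$ be such a location, and fix $M\ge1$. If $Z\le M$, the next state lies in $\mathcal B(B+\Delta+\log M)$. Use the band estimate of Lemma 9(c) on this event and the global estimate on its complement. Since $E[(1+Z);Z>M]\to0$ as $M\to\infty$, we get $\mathsf P_iV\ge\mathsf P_i\Phi-o(S)$. Hence
$$S+\mathsf P_iV-V\ge\tfrac p4(x-L_i)+(r_i-\bar r_i)-o(S).$$
If $x\le\sqrt c\,s$, then $r_i-\bar r_i=o(S)$ by $(\dagger)$, while $x-L_i\ge(1-e^{-\gamma})S/W$. Otherwise $L_i=o(x)$, and the right side is at least $(p/4-2\zeta-o(1))x$. In both cases it is positive for large $c$. $\blacksquare$

### C. Small gaps

Near a tie, we need an error bound proportional to the gap. Define
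$$\mathcal E=V_F-\bar\Theta-\bar\Psi .$$
Wherever (5) fails, we have $\mathcal E=\mathsf P_*\mathcal E$.

**Lemma 11.** *If $L\in\mathcal B(B-1)$ and $\rho=\rho(L,L')\le\frac12$, then*
$$\mathcal E(L')-\mathcal E(L)\le S\rho\,\Big[o(1)+C\rho+C\log(x/s)\,1\{x>c^{3/4}s\}\Big].$$

*Proof:* The Lipschitz property of $G$ gives $|\bar r_*(L')-\bar r_*(L)|\le C\rho s$. By Lemma 6(a) and (c),
$$|\bar\Psi(L')-\bar\Psi(L)|\le C\rho\sqrt{sS}.\tag{11}$$

*Case 1: $x>c^{3/4}s$.* Lemma 6 gives $V_F(L')-V_F(L)\le C\rho S\log c$. Every $|\log A_j|$ is at most $C\log(x/s)$, so $\bar\Theta$ changes by at most $C\rho S\log(x/s)$. With (11), this proves the bound.

*Case 2: $\sqrt c\,s\le x\le c^{3/4}s$.* Put $f(x,s)=x\bar\vartheta(cs/x)$. Every $L'$ with $\rho(L,L')\le\frac12$ lies in $\mathcal B(B)$. At such states the non-leader terms of $\Theta$ and $\bar\Theta$ are $O(s\log c)$. Lemmas 7 and 9(c), together with (8), give
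$$V_F(L')=f(x',s')+o(S).\tag{12}$$
The non-leader terms of $\bar\Theta$ change by $O(\rho s\log c)$ between $L$ and $L'$. So, by (11), $\bar\Theta+\bar\Psi-f$ changes by $\rho\,o(S)$.

Let $\tau$ be optimal for $V_F(L)$. Let $\sigma$ be the first time the initial leader's value is at most $eL_{(2)}$. Before $\sigma$, this location also leads in the coupled process from $L'$. Define
$$\xi=E\sum_{t<\tau\wedge\sigma}Y_t,\qquad \eta=E[\tau\wedge\sigma]+cP(\tau<\sigma),\qquad z=E[V_F(L(\sigma));\sigma\le\tau].$$
Then $z\le Cs\log c=o(S)$, and Lemma 6(c) gives
$$V_F(L)=\xi x+\eta s+z,\qquad V_F(L')\le\xi x'+\eta s'+e^\rho z.\tag{13}$$

By (12) and (13), the function $\xi x'+\eta s'-f(x',s')$ is at least $-o(S)$ whenever $|\log(x'/x)|$ and $|\log(s'/s)|$ are at most $\frac12$. At $(x,s)$ it is $o(S)$. Moreover,
$$x^2|f_{xx}|=xs|f_{xs}|=s^2|f_{ss}|=x/D.$$
Vary each argument by the factors $1\pm\epsilon$. Taylor's theorem gives
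$$x|\xi-f_x|+s|\eta-f_s|\le o(S)/\epsilon+C\epsilon S.$$
Since $\epsilon$ can be arbitrarily small, the left side is $o(S)$. Substituting in (13) and expanding $f$ once more gives
$$\mathcal E(L')-\mathcal E(L)\le S\rho\,(o(1)+C\rho).$$

*Case 3: $x<\sqrt c\,s$.* Run the coupled processes until the first time $\sigma$ at which $x_\sigma\ge\sqrt c\,s_\sigma$. Before $\sigma$, both states violate (5) and satisfy $|\mathcal E|\le CS_t\log c$. By Lemma 6(a),
$$E[S_t;\sigma>t]\le S\min\{1,C\sqrt c\,\beta^t\},\qquad\text{so}\qquad E\sum_{t<\sigma}S_t\le CS\log c.$$
Apply $\mathcal E=\mathsf P_*\mathcal E$ to both processes up to $\sigma\wedge m$. Use Cases 1 and 2 at time $\sigma$, and let $m\to\infty$. This gives
$$\mathcal E(L')-\mathcal E(L)\le S\rho\,(o(1)+C\rho)+C\rho\,E\big[S_\sigma\log(x_\sigma/s_\sigma);\ \sigma<\infty,\ x_\sigma>c^{3/4}s_\sigma\big].$$

One look multiplies $x/s$ by at most $e^\Delta\max\{1,Z\}$. For large $c$, the last observation on the displayed event therefore has $Z>c^{1/5}$. On that event we also have $\log(x_\sigma/s_\sigma)\le C\log Z$ and $S_\sigma\le ZS_{\sigma-1}$. The expectation is thus at most
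$$CS\log c\ E[Z\log Z;Z>c^{1/5}]\le CS\,E[Z\log^2Z;Z>c^{1/5}],$$
which is $o(S)$ by (I). $\blacksquare$

**Lemma 12.** *There is $\gamma\in(0,\frac12]$ such that the following holds for large $c$. If $L\in\mathcal B(\Delta+1)$ and location $i$ has gap $g\le\gamma$, then*
$$S+\mathsf P_iV_F-V_F\ge\frac{p}{16W}\,Sg.$$

*Proof:* For $g=0$ this is the Bellman inequality. For $g>0$, obtain $L^\sharp$ by raising $L_i$ to $x$. At $L^\sharp$, location $i$ is a leader and (5) fails. Hence $\mathsf P_i\mathcal E(L^\sharp)=\mathcal E(L^\sharp)$, and
$$S+\mathsf P_iV_F-V_F=\bar\Gamma_i(L)-\big[\mathsf P_i\mathcal E(L^\sharp)-\mathsf P_i\mathcal E(L)\big]-\big[\mathcal E(L)-\mathcal E(L^\sharp)\big].$$

The states $L$ and $L^\sharp$ are within distance $g$ of each other. So are their successors after a look at $i$ with a common $Z$. By Lemma 6(d), all these states lie in $\mathcal B(B-1)$.

Lemma 11 therefore bounds each bracket above by $Sg(o(1)+Cg)$. Indeed, since $x/s\le e^g$, its indicator term contributes at most $CSg\,E[Z\log Z;Z>\sqrt c]$.

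By Lemma 8, $\bar\Gamma_i(L)\ge pSg/(8W)$. Choose $\gamma$ small, and then $c$ large. $\blacksquare$

### D. Completing the proof

Take $\gamma$ from Lemma 12, and take any optimal policy started at $\mathbf 1$. Let $g_t$ be the gap of its look at time $t$. Let $\sigma$ be the first $t\le\tau$ with $\sum_{t'<t}g_{t'}\ge1$, or infinity if there is none.

Before $\sigma$, the state lies in $\mathcal B(\Delta+1)$ by Lemma 6(d). Lemma 10 then gives $g_t<\gamma$. In particular, $L(\sigma)\in\mathcal B(B)$ when $\sigma<\infty$. Put
$$U=E\sum_{t<\tau\wedge\sigma}S_tg_t,$$
which is finite. Since $S_t$ is a nonnegative martingale,
$$U\ge E\Big[S_\sigma\sum_{t<\sigma}g_t;\ \sigma<\infty\Big]\ge E[S_\sigma;\sigma<\infty].$$

Apply (4) to $V_F-V$ up to time $\tau\wedge\sigma$. At every look, $S+\mathsf P_{a_t}V-V=0$ by optimality. Where the policy stops, $V=V_F=cs$. At time $\sigma$, Lemma 9(c) gives $V_F-V=o(S_\sigma)$. Lemma 12 therefore yields
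$$V_F(\mathbf 1)-V(\mathbf 1)+\frac p{16W}\,U\le o(1)\,E[S_\sigma;\sigma<\infty]\le o(1)\,U.$$
Since $V_F\ge V$, this forces $U=0$ for all large $c$, with a threshold that does not depend on the policy.

Thus $\sigma=\infty$ and every gap is zero, $P$-almost surely. On finite horizons each $P_j$ is equivalent to $P$, so the policy follows the leader under every hypothesis. $\blacksquare$

## Appendix D: Proofs of Corollary 3 and Proposition 4

### A. Proof of Corollary 3

Lemma 9(c) gives $\min J_c=\bar\vartheta(cn)+\bar\Psi(\mathbf 1)/W+o(1)$. By Lemma 6(a),
$$\sum_jE_jN=E\sum_ts_t<\infty.$$
Under $H_j$, location $j$ is therefore eventually the only one inspected. The state remains in $\mathcal B(\Delta)$, so $G(L_{-j})$ moves from $\log n$ to $\log\Sigma$. Changing measure in each summand of $\bar r_*$ and telescoping gives
$$\bar\Psi(\mathbf 1)=\sum_jE_j\Big[N+\frac{\log\Sigma-\log n}{D}\Big].$$

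The looks at any fixed pair of locations obey the two-location rule. Summing over pairs gives $\sum_jE_jN=W(W-1)t_0$, and the formula follows. $\blacksquare$

### B. Proof of Proposition 4

(a) By the achievability theorem of [1], applied to its Case 1,
$$\min J_c\le(1+o(1))\,\frac{(W-1)\log c}{D'}.$$
By Lemma 6(b), a policy optimal for $V_F(\mathbf 1)$ has error probabilities $O((\log c)/c)$. The data processing inequality between $H_j$ and any other hypothesis then gives
$$D\,E_j\tau+D'E_jN\ge(1-o(1))\log c.$$
Since $E_jN$ is bounded by Lemma 6(a), the risk of this policy is at least $(1-o(1))D^{-1}\log c$. For large $c$ this exceeds $\min J_c$.

(b) Fix a large $c$. By (a) with $W=2$, we have $V(1,1)<V_F(1,1)$. Truncating an optimal two-location policy gives one that uses at most $m$ looks, for some $m$, and costs at most $V_F(1,1)-\eta$, for some $\eta>0$.

Use this policy at a state $L=(1,1,z_3,\dots,z_W)$ with all $z_j<\epsilon$. The extra hypotheses add at most $W\epsilon(m+c)$ to its cost. The coupling of Lemma 6(c), with the last $W-2$ entries set to zero, gives $V_F(L)\ge V_F(1,1)$. Hence $V(L)<V_F(L)$ if $\epsilon$ is small enough.

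By (5), a policy optimal for $V_F(\mathbf 1)$ does not stop while two locations share the lead. With positive probability its first $W-2$ likelihood ratios are all below $\epsilon$, and it reaches such a state up to relabelling. Continuing optimally from there strictly lowers its risk. $\blacksquare$
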